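# Constrained $k$-median: Tree embeddings with constant distortion of the clustering cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Embedding a metric into random trees must, in general, stretch some distances by a logarithmic factor. We show that the $k$-median cost escapes this loss. Given a finite metric with weighted clients, we construct a random tree that shortens no distance and in which every set of centers, of every size, has expected cost at most an absolute constant times its true cost. The tree depends on the client weights, and the constant is large. Consequently, under any constraint on the set of centers, such as the requirements of diversity-aware clustering, general metrics are only a constant factor harder to approximate than tree metrics. A single tree does not suffice, and for weighted clients neither do random ultrametrics. We also give a simpler reduction, to penalties on a laminar family of facility groups, which loses a factor of $20+\epsilon$. It yields a $(20+\epsilon)$-approximation for diversity-aware $k$-median in which the selected candidates decline independently with arbitrary probabilities. The running time is polynomial for any fixed number of possibly intersecting groups.

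## 1 Introduction

When cluster centers stand for people or information sources, not every set of centers is acceptable. Thejaswi, Ordozgoiti and Gionis [17] formalized this as the *diversity-aware $k$-median* problem, where each of several groups of facilities must supply a minimum number of centers. They showed that the problem is approximable for disjoint groups and inapproximable for intersecting ones, even on tree metrics.

Their proof for trees invokes Bartal's embedding [3], which is the standard way to separate the geometry of a problem from its constraints. The embedding loses a logarithmic factor. This is harmless when no approximation is possible, but it leaves a basic question open: *can a constraint on the centers admit a constant-factor approximation on trees but not on general metrics?*

We prove that it cannot. Two scenarios illustrate why a general answer is useful.

**Committee rules.** A committee may be subject to quotas, budgets and conflicts of interest at the same time. Constant-factor algorithms for constrained clustering are usually designed one rule at a time. With our result it is enough to handle the rules on a tree.

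**Invitations.** Selected candidates may decline, each with their own probability. The committee that is eventually formed is then a random set of unknown size. Since our guarantees hold for every set of centers, they carry over to this setting.

**Table 1.** Loss in $k$-median cost when a metric on $n$ points with weighted clients is replaced by a simpler structure. For random structures, the loss is in expectation for each set of centers.

| Structure | Loss | Source |
|---|---|---|
| Random dominating ultrametric | $O(\log n)$ | [8] |
| Random dominating ultrametric | $\Omega(\log n)$ | Theorem 2 |
| One dominating tree | $\Omega(\log n)$ | Theorem 2 |
| **Random dominating tree** | $O(1)$ | **Theorem 1** |
| Random laminar penalty | $20+\epsilon$ | Theorem 3 |

Our results concern constraints on *which centers are opened*. Clients always go to their nearest center, so constraints on the assignment, such as capacities, are not covered.

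Section 2 reviews related work, and Section 3 states the main theorem and its limits. Section 4 constructs the embedding. Section 5 gives the laminar reduction and the algorithms, and Section 6 concludes.

## 2 Related work

Unconstrained $k$-median has a $(2+\epsilon)$-approximation [7], and a recent preprint gives $1+2/e+\epsilon$ [13]. Matroid median, which covers disjoint groups, has a $(7.081+\epsilon)$-approximation [12]. We do not improve these ratios. For $t$ intersecting groups, Thejaswi et al. [16] give a $(1+2/e+\epsilon)$-approximation parameterized by both $k$ and $t$, and a faster algorithm that opens up to $2k$ centers. For facilities that may fail, Shen et al. [15] approximate facility location within a constant when all failure probabilities are equal.

Probabilistic tree embeddings have optimal distortion $\Theta(\log n)$ [3, 8]. For $k$-median the loss can be reduced to $O(\log k)$; see, for example, [2]. To our knowledge, no embedding of general metrics with constant loss was known. Abraham et al. [1] obtain constant distortion on average over pairs of points, which does not control the distance to an arbitrary set. In doubling metrics, Cohen-Addad et al. [6] avoid the logarithm by relocating badly cut clients.

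The closest work in spirit is by Chakrabarty and Negahbani [4]. They reduce the *center* problem with outliers, under a general constraint, to a problem with no geometry. That objective involves one radius, whereas the median objective involves all radii at once.

We borrow several techniques. Balls are selected greedily, by radius as in Plesník [14] and by probability of coverage as in [4, 10]. Random boundaries come from Bartal [3], and our shortcuts resemble shallow-light trees [11]. We pass from an average guarantee to a distribution over trees as in Charikar et al. [5], using the updates of Garg and Könemann [9].

## 3 Problem statement and main result

Let $d$ be a metric on $X=C\cup F$, where $C$ is the set of clients, $F$ is the set of facilities, and $n=|X|\ge2$. Client $j$ has weight $w_j>0$. All numbers are rational. Cost depends only on locations, so we treat coincident points as one point of $X$. For nonempty $S\subseteq X$, let
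$$\mathrm{cost}(S)=\sum_{j\in C}w_j\,d(j,S),\qquad d(j,S)=\min_{y\in S}d(j,y).$$

A *constrained median problem* asks to minimize $\mathrm{cost}(S)$ over a family $\mathcal S$ of nonempty subsets of $F$. In Div-$k$-Median we are given groups $F_1,\dots,F_t\subseteq F$ and requirements $r_1,\dots,r_t$. The family $\mathcal S$ consists of the sets $S$ with $|S|=k$ and $|S\cap F_i|\ge r_i$ for all $i$.

A *dominating tree* is a tree $T$ with nonnegative edge lengths, whose nodes include $X$, such that $d_T\ge d$ on $X$. We write $\mathrm{cost}_T$ for the cost measured in $d_T$.

### 3.1 Constant distortion

**Theorem 1.** *There is an absolute constant $\kappa$ and an algorithm, running in expected polynomial time, that takes $(X,d,w)$ and outputs a random dominating tree $T$ such that*
$$\mathbb E[\mathrm{cost}_T(S)]\le\kappa\cdot\mathrm{cost}(S)\qquad\text{for every nonempty }S\subseteq X.$$

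The proof gives $\kappa=2^{40}$. We have not tried to optimize it.

**Corollary 1.** *For any family $\mathcal S$, an $\alpha$-approximation for the constrained median problem on tree metrics gives expected ratio $\kappa\alpha$ on all metrics. The reduction makes one call and leaves the clients, weights, facilities and $\mathcal S$ unchanged.*

*Proof.* Let $S$ be the solution found on $T$, and let $S^*$ be optimal for $d$. Then $\mathrm{cost}(S)\le \mathrm{cost}_T(S)\le\alpha\,\mathrm{cost}_T(S^*)$. Take expectations. ∎

### 3.2 Limits of simpler embeddings

Randomness is necessary in Theorem 1. Moreover, the trees cannot be replaced by ultrametrics, which are what the embeddings of [3, 8] produce. The next theorem is proved in Section 7.

**Theorem 2.** *For infinitely many $n$ the following hold.*

*(i) There is an instance with unit weights in which every dominating tree $T$ has a set $S$ with $\mathrm{cost}_T(S)=\Omega(\log n)\cdot\mathrm{cost}(S)>0$.*

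*(ii) There is a weighted instance on $n$ points of a line in which every random dominating ultrametric $U$ has a set $S$ with $\mathbb E[\mathrm{cost}_U(S)]\ge\frac{\ln n-1}{4}\,\mathrm{cost}(S)>0$.*

## 4 Embedding into trees

Imagine that $S$ is random and that we know how likely it is to miss each ball. We select balls, called *hubs*, and let each client climb through more and more reliable hubs until one contains a center.

For this to work, the points inside a hub must be close to it in the tree. This forces us to cut some edges that leave the hub. We reattach a cut edge to the *smallest* suitable hub nearby, which need not be the hub that caused the cut. This choice prevents the losses from adding up over the scales.

### 4.1 Prices

The following standard lemma lets us assume that such probabilities, which we call prices, are given.

**Lemma 1.** *Let $b\in\mathbb R^m_{>0}$ and $0<\epsilon\le1$. Suppose that, given any $\varphi\in\mathbb R^m_{>0}$, an oracle returns $W\in\mathbb R^m_{\ge0}$ with $\langle W,\varphi\rangle\le\alpha\langle b,\varphi\rangle$. Then $O(\epsilon^{-2}m\log 2m)$ calls yield a convex combination of the answers that is at most $(1+\epsilon)\alpha b$ in every coordinate.*

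*Proof.* Let $\eta=\epsilon/3$, and start with $y_\beta=1$ for each coordinate $\beta$. In each round, call the oracle on $\varphi_\beta=y_\beta/b_\beta$ and put $v_\beta=W_\beta/(\alpha b_\beta)$. Then $\sum y_\beta v_\beta\le\sum y_\beta$. Give this answer the weight $\mu=1/\max\{1,\max_\beta v_\beta\}$, and multiply each $y_\beta$ by $1+\eta\mu v_\beta$. Stop when the total weight $M$ reaches $\eta^{-2}\ln 2m$.

Let $x_\beta$ be the sum of $\mu v_\beta$ over all rounds. Since $\mu v_\beta\le1$ in each round,
$$(1+\eta)^{x_\beta}\le y_\beta\le\sum_{\beta'}y_{\beta'}\le me^{\eta M}.$$
Using $\ln(1+\eta)\ge\eta/(1+\eta)$, we get $x_\beta\le(1+\eta)^2M\le(1+\epsilon)M$. Dividing the weights by $M$ gives the required combination. Every round increases $M$ or some $x_\beta$ by $1$, which bounds the number of rounds. ∎

A *ball* is a pair $\beta=(j,\tau)$ with $j\in C$ and $\tau\in\{d(j,x):x\in X\}$. A set $S$ *misses* $\beta$ if $d(j,S)>\tau$. The largest ball of each client is *full*, and is never missed. For every other ball put $b_\beta=w_j(\tau^+-\tau)$, where $\tau^+$ is the next larger distance from $j$. Then
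$$\mathrm{cost}(S)=\sum_{\beta\text{ missed by }S}b_\beta. \tag{1}$$

Until Section 4.6, fix positive prices $\varphi_\beta$ on the non-full balls, scaled to be at most $1$. Full balls have price $0$. Put $H_j=\sum_\tau(\tau^+-\tau)\varphi_{(j,\tau)}$, where the sum is over the non-full balls of $j$. Thus $\langle b,\varphi\rangle=\sum_j w_jH_j$.

### 4.2 Hubs

Let $K=2^{14}$ and $\theta=1/(2K)$. Let $s^*\ge1$ be the least integer such that $\theta^{s^*}$ is smaller than every positive price. For $x\in X$, set $q_0(x)=0$ and
$$q_s(x)=\min\{d(x,j)+\tau:\ \varphi_{(j,\tau)}\le\theta^s\}\qquad(1\le s\le s^*).$$
These values are nondecreasing in $s$, and $|q_s(x)-q_s(y)|\le d(x,y)$. Only full balls qualify when $s=s^*$, so $q_{s^*}(x)\ge\max_yd(x,y)$.

For a client $j$, the value $q_s(j)$ is at most the first $\tau$ with $\varphi_{(j,\tau)}\le\theta^s$. It is therefore at most the sum of $\tau^+-\tau$ over the balls of $j$ with price above $\theta^s$. The powers of $\theta$ below a given price sum to at most twice that price. Hence
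$$\sum_{s=1}^{s^*}\theta^sq_s(j)\le2H_j. \tag{2}$$

Let $R_s(x)$ be $q_s(x)$ rounded up to an integer power of $32$, with $0$ rounded to $0$. A *candidate* $(x,s)$, for $0\le s\le s^*$, has location $x$, *stage* $s$ and *radius* $R_s(x)$.

Scan the candidates by decreasing stage, and within a stage by nondecreasing radius. Accept a candidate of radius $R$ unless an already accepted candidate has radius at most $R$ and lies within distance $10R$ of it. The accepted candidates are the *hubs*. We write $s(Q)$ and $R(Q)$ for the stage and radius of a hub $Q$. Distances between hubs are distances between their locations.

**Lemma 2.**

*(a) For every candidate $(x,s)$ there is a hub $Z$ with $s(Z)\ge s$, $R(Z)\le R_s(x)$ and $d(x,Z)\le10R_s(x)$.*

*(b) If $Q\ne Z$ are hubs with $R(Q)\le R(Z)$ and $d(Q,Z)\le10R(Z)$, then $R(Q)<R(Z)$ and $s(Q)<s(Z)$.*

*(c) Each point of $X$ is the location of exactly one hub of radius $0$. Exactly one hub has stage $s^*$.*

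*Proof.* (a) Take the candidate itself, or a hub that caused its rejection.

(b) Had $Q$ been accepted first, $Z$ would have been rejected. So $Z$ came first. If the radii were equal, $Q$ would have been rejected, so $R(Q)<R(Z)$. By the scanning order, $Z$ then has the larger stage.

(c) The candidate $(x,0)$ is accepted unless $x$ already has a hub of radius $0$, and a second such hub is always rejected. The first hub of stage $s^*$ causes the rejection of all other candidates of that stage, since $q_{s^*}(x)\ge\max_yd(x,y)$. ∎

We identify each point with its hub of radius $0$, and call the hub of stage $s^*$ the *root*.

The *witness* of a hub $(x,s)$ with $s\ge1$ is a ball attaining the minimum in $q_s(x)$. If $j$ is a client and $(j,0)$ is a hub of stage $0$, its witness is the ball of radius $0$ around $j$. The witness of $Q$ has price at most $\theta^{s(Q)}$. If $S$ does not miss it, then $d(Q,S)\le R(Q)$. The witness of the root is full.

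### 4.3 The skeleton

We now give a parent to every hub $Q=(x,s)$ other than the root.

Put $\lambda(Q)=R_{s+1}(x)\ge R(Q)$. The *target* $Q^+$ is a hub given by Lemma 2(a) for $(x,s+1)$. It satisfies
$$s(Q^+)>s(Q),\qquad R(Q^+)\le\lambda(Q),\qquad d(Q,Q^+)\le10\lambda(Q).$$

A hub $Z$ is *near* $Q$ if $R(Z)>R(Q)$ and $d(Q,Z)\le5R(Z)$. By Lemma 2(b), the hubs near $Q$ have distinct radii, and their stages exceed $s(Q)$. The one of smallest radius, if there is any, is the *guardian* of $Q$.

For each hub $A$ of positive radius, draw $\rho_A$ independently and uniformly from $[R(A),2R(A)]$. Write
$$Q\prec A\quad\text{if}\quad R(Q)<R(A)\ \text{ and }\ d(Q,A)\le\rho_A+6R(Q).$$
This implies $d(Q,A)\le3R(A)$, so $A$ is near $Q$.

The parent $\pi(Q)$ and the *step size* $\sigma(Q)$ are chosen as follows.

1. Suppose that every hub near $Q$ has radius greater than $\lambda(Q)$, and that $Q^+\prec A$ whenever $Q\prec A$. Then $\pi(Q)=Q^+$ and $\sigma(Q)=\lambda(Q)$.
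2. Otherwise $Q$ has a guardian $G$, and we set $\pi(Q)=G$ and $\sigma(Q)=R(G)$.

A parent has a larger stage than its child, so $\pi$ defines a tree. We call it the *skeleton*. In both cases,
$$\begin{gathered}d(Q,\pi(Q))\le10\sigma(Q),\qquad \max\{R(Q),R(\pi(Q))\}\le\sigma(Q),\\ \sigma(Q)\le R(Z)\ \text{ for every }Z\text{ near }Q.\end{gathered} \tag{3}$$

**Lemma 3.** *Let $Q\prec A$.*

*(a) If $Z$ is near $Q$ and $R(Z)<R(A)$, then $Z\prec A$.*

*(b) Either $\pi(Q)=A$ or $\pi(Q)\prec A$.*

*Proof.* (a) Since $R(Q)\le R(Z)/32$,
$$d(Z,A)\le5R(Z)+\rho_A+6R(Q)\le\rho_A+6R(Z).$$
(b) In case 1 this is part of the rule. In case 2 the guardian is either $A$ or a smaller hub near $Q$, and (a) applies. ∎

### 4.4 The cost of climbing

Let $P_j$ be the set of hubs on the skeleton path from client $j$ to the root, including $j$ and excluding the root.

**Lemma 4.** $\ \mathbb E\big[\sum_{Q\in P_j}\theta^{s(Q)}\sigma(Q)\big]\le2^{31}H_j$.

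*Proof.* The steps of the path are dependent, because one random boundary can affect several of them. We bound all the steps by iterating a single monotone random function.

Call a hub $Z$ *listed* if $R(Z)>0$ and $d(j,Z)\le4R(Z)$. Listed hubs are near $j$, so their radii are distinct powers of $32$. For $L\ge0$, let $N(L)$ be the smallest listed radius greater than $2L$, or $\infty$ if there is none. Call $L$ *critical* if some listed hub $Z$ has
$$R(Z)>2L\quad\text{and}\quad|\rho_Z-d(j,Z)|\le641L.$$
Define
$$\Gamma(L)=\begin{cases}11\,N(L)&\text{if $L$ is critical,}\\ 11\min\{64L,\,N(L)\}&\text{otherwise.}\end{cases}$$

Clearly $\Gamma(L)\ge22L$. We check that $\Gamma$ is nondecreasing. Let $L\le L'$. If $L$ is not critical, then $\Gamma(L)\le 11\min\{64L',N(L')\}\le\Gamma(L')$. Suppose that $L$ is critical because of $Z$. If $R(Z)>2L'$, then $L'$ is critical too, and $N(L)\le N(L')$. Otherwise $\Gamma(L)\le11R(Z)\le22L'\le\Gamma(L')$.

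**One step.** Let $Q$ be a hub other than the root, and suppose that
$$\max\{d(j,Q),\ R(Q),\ q_{s(Q)+1}(j)\}\le L. \tag{4}$$
We claim that $\sigma(Q)\le\Gamma(L)/11$.

The value of $q_{s(Q)+1}$ at the location of $Q$ is at most $2L$, so $\lambda(Q)\le64L$. Every listed hub of radius greater than $2L$ is near $Q$, so (3) gives $\sigma(Q)\le N(L)$. It remains to show that $L$ is critical if $\sigma(Q)>64L$.

In that case the guardian was chosen although its radius exceeds $\lambda(Q)$. So some hub $A$ has $Q\prec A$ and $Q^+\not\prec A$. We have $R(A)\ge\sigma(Q)>64L\ge R(Q^+)$. Thus $Q^+\prec A$ fails because of the distance condition, and
$$d(j,A)-7L\le d(Q,A)-6R(Q)\le\rho_A<d(Q^+,A)\le d(j,A)+641L.$$
Also $d(j,A)\le3R(A)+L\le4R(A)$, so $A$ is listed. Hence $L$ is critical, and the claim follows.

By (3) and the claim, both $R(\pi(Q))$ and $d(j,\pi(Q))\le L+10\sigma(Q)$ are at most $\Gamma(L)$.

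**Iterates.** Next we show, by induction on $p$, that every fixed $L\ge0$ satisfies
$$\mathbb E[\Gamma^p(L)]\le K^pL. \tag{5}$$
The case $p=0$ is trivial, so let $p\ge1$. Let $Z_1,Z_2,\dots$ be the listed hubs of radius greater than $2L$, with radii $a_1<a_2<\cdots$. Let $E_i$ be the event $|\rho_{Z_i}-d(j,Z_i)|\le641L$. Then $\Pr[E_i]\le1282L/a_i$.

We always have $\Gamma(L)\le11a_1$. We also have $\Gamma(11a_i)\le11a_{i+1}$, because $a_{i+1}>22a_i$. Hence $\Gamma^i(L)\le11a_i$ for each existing $Z_i$. If no $E_i$ occurs, then $\Gamma(L)\le704L$. By monotonicity,
$$\Gamma^p(L)\le\Gamma^{p-1}(704L)+\sum_{i\le p}\mathbf 1[E_i]\,\Gamma^{p-i}(11a_i)+\sum_{i>p}\mathbf 1[E_i]\cdot11a_p,$$
where the sums range over the existing $Z_i$.

The variable $\Gamma^{p-i}(11a_i)$ depends only on the values $\rho_Z$ with $R(Z)>22a_i$. It is therefore independent of $E_i$. The induction hypothesis and $a_{i+1}\ge32a_i$ now give
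$$\mathbb E[\Gamma^p(L)]\le704K^{p-1}L+14102\,L\Big(\sum_{i=1}^pK^{p-i}+\frac1{31}\Big)\le15400\,K^{p-1}L\le K^pL.$$

**The whole path.** Put $L_0=q_1(j)$, and $L_u=\max\{\Gamma(L_{u-1}),q_{u+1}(j)\}$ for $1\le u<s^*$. This sequence is nondecreasing.

Stages strictly increase along the path. By induction and the one-step bound, a hub $Q\in P_j$ of stage $u$ satisfies (4) with $L=L_u$. Since $\Gamma$ is monotone,
$$\sigma(Q)\le\Gamma(L_u)=\max_{1\le v\le u+1}\Gamma^{u+2-v}(q_v(j)).$$
Each stage occurs at most once on the path. We bound the maximum by a sum and use (5), $\theta K=1/2$ and (2):
$$\mathbb E\sum_{Q\in P_j}\theta^{s(Q)}\sigma(Q)\le\sum_{v=1}^{s^*}q_v(j)\sum_{u\ge v-1}\theta^uK^{u+2-v}=\frac{2K}{\theta}\sum_{v=1}^{s^*}\theta^vq_v(j)\le2^{31}H_j.\qquad∎$$

### 4.5 Shortcuts

By Lemma 3(b), the skeleton path from a hub $Q\prec A$ reaches $A$. However, it may be much longer than $R(A)$. We now fix the skeleton and the values $\rho_A$, and shorten these paths.

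If $Q\prec A$ for some $A$, the smallest such hub is the *owner* $o(Q)$. Independently for each hub $Q$ that has an owner, flip a coin that comes up heads with probability
$$h(Q)=\min\{1,\ 2\sigma(Q)/R(o(Q))\}.$$
On heads, change the parent of $Q$ to $o(Q)$. Give each edge the distance $d$ between its endpoints as its length, and call the result $T$.

Stages still increase toward the root, so $T$ is a tree. It is dominating by the triangle inequality. By Lemma 3(a), the statement of Lemma 3(b) also holds for parents in $T$.

**Lemma 5.** *In expectation over the coins:*

*(a) $\mathbb E[d_T(Q,A)]\le27R(A)$ whenever $Q\prec A$;*

*(b) $\mathbb E[d_T(Q,\pi(Q))]\le70\sigma(Q)$ for every hub $Q$ other than the root.*

*Proof.* (a) We use induction on $R(A)$. Call a hub *direct* if its owner is $A$.

If $P\prec A$ is not direct, then $o(P)\prec A$ by Lemma 3(a). So the sequence $P,o(P),o(o(P)),\dots$ reaches a direct hub, which we denote by $\widehat P$. If $P$ is direct, put $\widehat P=P$.

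The upward path from $P$ in $T$ passes through this sequence of owners. Each hub that it visits before $\widehat P$ has an owner smaller than $A$, and so is not direct. Radii grow by a factor of at least $32$ along the sequence. By induction, the expected length of the path from $P$ to $\widehat P$ is at most $27\cdot\frac{32}{31}R(\widehat P)\le28R(\widehat P)$.

Now consider the path from $Q$ to $A$. It visits the direct hubs $D_1=\widehat Q$, $D_2=\widehat{\pi(D_1)}$, and so on. This sequence does not depend on the coins. The path follows it until some $D_i$ flips heads or has $\pi(D_i)=A$. Whether $D_i$ is visited therefore depends only on the coins of $D_1,\dots,D_{i-1}$.

Charge to each visited direct hub $D$ the part of the path that leads up to it through non-direct hubs, together with the edge that leaves it. By (3) and $R(D)\le R(A)/32$, for either value of the minimum defining $h(D)$,
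$$\sigma(D)\le h(D)R(A)\qquad\text{and}\qquad R(D)\le h(D)R(A)/2.$$
Given that $D$ is visited, its expected charge is at most
$$28R(D)+10\sigma(D)+3h(D)R(A)\le27\,h(D)R(A).$$
Finally, $\sum_i\Pr[D_i\text{ is visited}]\,h(D_i)\le1$, because at most one visited direct hub flips heads. This proves (a).

(b) If $Q$ keeps its parent, the distance is at most $10\sigma(Q)$. Otherwise it is at most $3R(A)+d_T(\pi(Q),A)$, where $A=o(Q)$. The upward path from $\pi(Q)$ does not depend on the coin of $Q$. By Lemma 3(b) and part (a), the expectation is at most $10\sigma(Q)+30h(Q)R(A)\le70\sigma(Q)$. ∎

### 4.6 Proof of Theorem 1

Given prices and a skeleton, define for each non-full ball $\beta$
$$W_\beta=97\sum_{j\in C}w_j\sum_{\substack{Q\in P_j\\ \beta\text{ is the witness of }Q}}\sigma(Q).$$

Fix a nonempty set $S$ and a client $j$. Let $Z$ be the first hub on the skeleton path from $j$ whose witness is not missed by $S$. It exists because the witness of the root is full. Some $y\in S$ has $d(y,Z)\le R(Z)$, so either $y=Z$ or $y\prec Z$.

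Apply Lemma 5(b) to the skeleton edges from $j$ to $Z$, and Lemma 5(a) to $y$. By (3), $R(Z)$ is at most the last step size, or is $0$ if $Z=j$. Hence
$$\mathbb E[d_T(j,S)]\le(70+27)\sum_{Q\in P_j\text{ before }Z}\sigma(Q).$$
The witness of every hub in this sum is missed by $S$. Summing over the clients gives, in expectation over the coins,
$$\mathbb E[\mathrm{cost}_T(S)]\le\sum_{\beta\text{ missed by }S}W_\beta\qquad\text{for every nonempty }S. \tag{6}$$

The witness of $Q$ has price at most $\theta^{s(Q)}$. So Lemma 4 gives $\mathbb E\langle W,\varphi\rangle\le2^{38}\langle b,\varphi\rangle$, where the expectation is over the values $\rho_A$. We redraw these values until $\langle W,\varphi\rangle\le2^{39}\langle b,\varphi\rangle$. By Markov's inequality this takes at most two attempts in expectation.

This is an oracle for Lemma 1, which we apply with $\epsilon=1$. We obtain a distribution over skeletons whose average vector $W$ is at most $2^{40}b$. Draw a skeleton from this distribution and flip its coins. Then (6) and (1) give $\mathbb E[\mathrm{cost}_T(S)]\le2^{40}\,\mathrm{cost}(S)$.

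It remains to check the running time. The bit length of $W$ is bounded by a polynomial in the input size, regardless of the prices. So the prices in Lemma 1 keep polynomial bit length, and $s^*$ and the number of hubs are polynomial. Each $\rho_A$ is only compared with polynomially many rationals, so it suffices to sample the interval between them in which it falls. ∎

## 5 Algorithms for diversity-aware clustering

The constant in Theorem 1 is too large for practical use. It becomes much smaller if we do not insist on a metric. The same approach then also handles $\mathrm{cost}_z(S)=\sum_jw_jd(j,S)^z$ for any fixed integer $z\ge1$, which includes $k$-means.

### 5.1 Laminar penalties

A family of sets is *laminar* if any two of its members are nested or disjoint. A *laminar penalty* is a function
$$g(S)=\sum_{A\in\mathcal L}\omega_A\,\mathbf 1[S\cap A=\emptyset],$$
where $\mathcal L$ is a laminar family of subsets of $X$ and $\omega_A\ge0$. This is a weighted form of the penalty that [17] introduces for violated requirements, with every requirement equal to one. The next theorem thus says that the geometry behaves like one more hierarchical attribute with soft quotas.

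**Theorem 3.** *Fix an integer $z\ge1$. In deterministic time polynomial in the input size and $1/\epsilon$, one can compute an explicit distribution over laminar penalties $g$ such that every nonempty $S\subseteq X$ satisfies*
$$g(S)\ge\mathrm{cost}_z(S)\ \text{ always},\qquad\mathbb E[g(S)]\le(20^z+\epsilon)\,\mathrm{cost}_z(S).$$

*Proof.* Let $\tau_\ell=4^\ell\tau_0$, where $\tau_0$ is one sixth of the smallest positive distance. Let $\ell$ run from $0$ until $\tau_\ell$ is at least the diameter. Define $c_\ell>0$ by $c_0+\dots+c_\ell=(20\tau_\ell)^z$.

We apply Lemma 1 with coordinates $(j,\ell)$ and $b_{(j,\ell)}=w_jc_\ell$. Say that $S$ misses $(j,\ell)$ if $d(j,S)>\tau_\ell$. The sum of $b$ over the missed coordinates is at most $20^z\mathrm{cost}_z(S)$.

Given prices $\varphi$, start from the partition of $X$ into singletons and coarsen it level by level. At level $\ell$, the *hull* of a client $j$ is the union of the current blocks that contain a point within distance $\tau_\ell$ of $j$. Scan the clients by nondecreasing $\varphi_{(j,\ell)}$, and select a client if its hull is disjoint from the hulls already selected at this level. The selected hulls become blocks, and the remaining blocks are kept. The selected hulls of all levels form a laminar family.

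Before level $\ell$, blocks have diameter at most $\tau_\ell$. Indeed, a new hull then has diameter at most $4\tau_\ell=\tau_{\ell+1}$, so the bound persists.

Every client $j$ has a selected client $j_\ell$, possibly itself, such that $\varphi_{(j_\ell,\ell)}\le\varphi_{(j,\ell)}$ and the two hulls share a block. Thus $d(j,j_\ell)\le3\tau_\ell$, and the hull of $j_\ell$ lies within distance $5\tau_\ell$ of $j$. For each pair $(j,\ell)$, add $w_jc_\ell$ to the penalty of the hull of $j_\ell$, and also to $W_{(j_\ell,\ell)}$. Then $\langle W,\varphi\rangle\le\langle b,\varphi\rangle$.

If $S$ avoids the hull of $j_\ell$, then it misses $(j_\ell,\ell)$. So $g(S)$ is at most the sum of $W$ over the missed coordinates. Lemma 1, with $\alpha=1$ and accuracy $\epsilon/20^z$, gives the upper bound.

For the lower bound, let $d(j,S)>0$, and take the largest $\ell$ with $5\tau_\ell<d(j,S)$. Then $d(j,S)\le20\tau_\ell$. The set $S$ avoids the hulls assigned to $j$ at levels $0,\dots,\ell$. So $j$ contributes at least $w_j(20\tau_\ell)^z\ge w_jd(j,S)^z$ to $g(S)$. ∎

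For disjoint groups, minimizing $g$ subject to the requirements is a minimum-cost flow problem. Send $k$ units down the tree of $\mathcal L$, with a reward of $\omega_A$ for the first unit that enters $A$. Each facility passes at most one unit to the node of its group, or to the sink if it has no group. The node of $F_i$ must forward at least $r_i$ units to the sink. Trying every $g$ in the support gives a $(20^z+\epsilon)$-approximation without a linear programming relaxation.

### 5.2 Candidates who may decline

Suppose that each selected facility $y$ declines independently with a given probability $p_y\in[0,1]$. The requirements apply to the selected set $S$. Clients are served by the subset $\widetilde S$ that accepts. If $\widetilde S$ is empty, every client is charged a given distance $\Delta$, which is at least the diameter.

**Corollary 2.** *Fix an integer $z\ge1$. For arbitrary, possibly intersecting groups, the minimum of $\mathbb E[\mathrm{cost}_z(\widetilde S)]$ over the feasible sets $S$ of Div-$k$-Median can be approximated within $20^z+\epsilon$. The algorithm is deterministic, selects exactly $k$ facilities, and meets every requirement. Its running time is $\prod_{i=1}^t(r_i+1)^2$ times a polynomial in the input size and $1/\epsilon$.*

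*Proof.* Add a point at distance $\Delta$ from all others, and regard it as always belonging to $\widetilde S$. Apply Theorem 3, and discard the sets that contain the new point, as they are never avoided. For each penalty $g$,
$$\mathbb E[g(\widetilde S)]=\sum_{A\in\mathcal L}\omega_A\prod_{y\in S\cap A}p_y.$$
Round each positive $p_y$ up to an integer power of $1+\epsilon/|F|$. Every product grows by a factor of at most $e^\epsilon$, and the products now take polynomially many values.

We minimize the rounded expression by dynamic programming on the tree of $\mathcal L$. We take the facilities as its leaves and make it binary. For a subtree, the state records:

- the number of selected facilities;
- the number selected from each $F_i$, capped at $r_i$;
- the product of their rounded probabilities.

The penalty of a node is determined by its state. Merging two subtrees examines all pairs of states, which gives the stated running time.

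Return the solution of least rounded value over all $g$ in the support. Its true expected cost is at most that value. That value is in turn at most the average, over $g$, of the rounded value of an optimal set. By Theorem 3, applied to each outcome of the acceptances, this average is at most $e^\epsilon(20^z+\epsilon)$ times the optimum. Rescaling $\epsilon$ completes the proof. ∎

## 6 Conclusion

We have shown that the logarithmic distortion of tree embeddings is not needed for the $k$-median cost. For every constraint on the set of centers, a constant-factor approximation on trees gives one on all metrics. Laminar penalties give a similar reduction with a moderate constant, and they extend to $k$-means and to candidates who may decline.

The best constants in Theorems 1 and 3 remain open. It is also open how the distortion must grow when one random tree has to serve several client populations. One population gives a constant, while one population per point gives the classical $\Theta(\log n)$.

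## 7 Proofs

### 7.1 Proof of Theorem 2(i)

Let $X=C=F$ be the vertex set of a bounded-degree expander, with the shortest-path metric and unit weights. Let $T$ be any dominating tree.

Choose a node $v$ such that every component of $T-v$ contains at most $n/2$ points of $X$. Grouping these components, and $v$ itself if it is in $X$, splits $X$ into sets $A$ and $B$ with $|A|,|B|\ge n/3$. Every path in $T$ from $A$ to $B$ passes through $v$.

Let $y$ be a point of $B$ closest to $v$ in $T$. Every $j\in A$ has $d_T(j,B)=d_T(j,y)\ge d(j,y)$. Because the degree is bounded, only $O(\sqrt n)$ vertices lie within distance $c\log n$ of $y$, for a small constant $c>0$. Hence $\mathrm{cost}_T(B)=\Omega(n\log n)$.

By expansion, the number of vertices at distance more than $i$ from $B$ decreases geometrically in $i$. So $0<\mathrm{cost}(B)=O(n)$. ∎

### 7.2 Proof of Theorem 2(ii)

Let $X=C=F=\{1,\dots,n\}$ on the line, with $w_j=2^{-j}$. For $2\le j\le n$, put $S_j=\{1,\dots,j-1\}$. Then
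$$0<\mathrm{cost}(S_j)=\sum_{i\ge j}2^{-i}(i-j+1)\le4\cdot2^{-j},\qquad\mathrm{cost}_U(S_j)\ge2^{-j}d_U(j,S_j).$$

For $\tau\ge0$, the relation $d_U\le\tau$ is an equivalence relation. Since $U$ is dominating, each class has at most $\tau+1$ points. We have $d_U(j,S_j)>\tau$ exactly when $j$ is the least element of a class that does not contain $1$. Therefore
$$\sum_{j=2}^nd_U(j,S_j)\ge\int_0^{n-1}\Big(\frac n{\tau+1}-1\Big)\,d\tau\ge(n-1)(\ln n-1).$$
So some $j$ has $\mathbb E[d_U(j,S_j)]\ge\ln n-1$, and $S=S_j$ is the required set. ∎
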